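# Minimax regret of online distributed NE seeking with delayed gradients: a two-thirds law for pseudo-gradient variation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines how well a network of players can follow the Nash equilibrium of a time-varying game from delayed gradients. The pseudo-gradient is $\mu$-strongly monotone, $L$-Lipschitz, and bounded by $LD$ on a feasible set of diameter at most $D$. Over $T$ rounds, the equilibrium travels a distance of at most $P\ge D$, and the pseudo-gradient varies by at most $V\ge\mu P$. Suppose that the decision dimension is unrestricted and that $\kappa=L/\mu$ exceeds an absolute constant. For delays up to $\tau$ and any strongly connected digraph of diameter $\Delta$, the minimax dynamic regret is then of order $LD\min\{DT,(\tau+\Delta)P\Lambda\}$, where $\Lambda$ is $(V/(\mu P))^{2/3}$ truncated to the interval $[\kappa,\kappa^2]$. The lower bound covers all randomized algorithms. It is matched by an extragradient method that discards steps disturbed by a large change of the game. This method uses time-stamped gradients and the problem constants, including $V/P$, but needs no bound on the delays.

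**KEYWORDS**

noncooperative games; Nash equilibrium; dynamic regret; lower bounds; time-varying delays

Online distributed Nash equilibrium (NE) seeking asks networked players to follow the equilibrium of a game that changes while they play. Dynamic regret has been bounded for one-step feedback [1] and for fixed delays [2]. Su et al. [3] allow unknown, heterogeneous and time-varying delays. Their bound involves both the path variation $\phi_T$ of the NE and the variation $\vartheta_T$ of the pseudo-gradient, and they state the rate $\mathcal O(T^{(5+\theta)/6})$ when both are $\mathcal O(T^\theta)$. Only the first variation describes the target. This raises the question of whether the second has an unavoidable cost, and how large that cost is.

Known upper bounds leave this question open. Contraction arguments [4-5] avoid $\vartheta_T$ altogether, but a gradient step in a game contracts only by $1-\Theta(\kappa^{-2})$. The extragradient method [6] needs only $\mathcal O(\kappa)$ steps to halve the error in a fixed game, but it relies on two successive evaluations of the same operator. Its online descendants [7] pay for the squared variation of the gradients, and Yan et al. [8] developed that approach for time-varying strongly monotone games.

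Among lower bounds, the order $\kappa$ is known for fixed saddle-point problems [9]. Madden et al. [10] obtained the factor $\sqrt\kappa$ for tracking a minimizer. Censor and Shehu [11] showed that a constant delay multiplies the round complexity of a fixed monotone variational inequality. The tightness result in Ref. [5] concerns a particular contractive algorithm. None of these results excludes tracking a changing game at the extragradient speed.

The contributions are as follows, under the assumptions listed in the abstract.

1) A lower bound is proved for all algorithms, in sufficiently high dimension, on every strongly connected digraph. Pseudo-gradient variation does not affect the order of the regret while $V\le\kappa^{3/2}\mu P$. Beyond that point the regret grows as $P^{1/3}V^{2/3}$. Once $V\ge\kappa^3\mu P$, no method improves on the order attained by plain gradient steps.

2) A distributed algorithm matches the bound up to an absolute constant. An exact example shows that its rejection test matters: without it, every constant step size up to $1/(2L)$ can lose a factor of order $\kappa^{1/4}$.

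**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathcal P_{\mathcal M}$ is the projection onto $\mathcal M$. The standard basis vectors are $e_j$, and $\mathcal S_j=\operatorname{span}\{e_1,\dots,e_j\}$, with $\mathcal S_0=\{0\}$. The vector $a_{\le j}$ is $a$ with all coordinates after the $j$th set to zero. The vectors $a_{<j}$, $a_{\ge j}$ and $a_{>j}$ are defined similarly.

## 1 Preliminaries

### 1.1 Graph theory

The $N\ge2$ players are the nodes of a fixed digraph $\mathcal G$. A message crosses one link per round. The diameter $\Delta$ is the largest directed distance from one player to another.

### 1.2 Problem formulation

Player $i$ has a feasible set $\mathcal M_i\subset\mathbb R^q$ and a cost $J_{i,t}$ in round $t=1,\dots,T$. Let $\mathcal M=\prod_i\mathcal M_i$, and let $F_t=\operatorname{col}(\nabla_1J_{1,t},\dots,\nabla_NJ_{N,t})$ be the pseudo-gradient.

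In round $t$, player $i$ chooses a *query* $(x_{i,t},\hat x_{-i,t})\in\mathcal M$, consisting of its decision and an estimate of the other decisions. The *reply* $\nabla_iJ_{i,t}(x_{i,t},\hat x_{-i,t})$ arrives at the end of round $t+\tau_{i,t}-1$, where $1\le\tau_{i,t}\le\tau$. After each round's replies arrive, every player may send arbitrary messages to its out-neighbors.

This is the gradient feedback of Ref. [3], with each reply labeled by its round. An *algorithm* is any rule, possibly randomized, by which the players choose queries and messages from what they have received. A reply to a round-$t$ query can reach a player at distance $\Delta$ in time for round $t+\tau_{i,t}+\Delta-1$, and no earlier. Accordingly, set
$$H=\tau+\Delta-1 .$$

**Assumption 1:** $\mathcal G$ is strongly connected.

**Assumption 2:** The sets $\mathcal M_i$ are nonempty, compact and convex, and $\operatorname{diam}\mathcal M\le D$. Each cost is differentiable and convex in its player's decision. On $\mathcal M$, each $F_t$ is $\mu$-strongly monotone and $L$-Lipschitz, and $\|F_t\|\le LD$.

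Any uniform gradient bound can be put in this form by enlarging $L$. Each game has a unique NE $x_t^*$, characterized by $\langle F_t(x_t^*),x-x_t^*\rangle\ge0$ for all $x\in\mathcal M$.

**Definition 1:** With $x_t=\operatorname{col}(x_{1,t},\dots,x_{N,t})$, the dynamic regret and the tracking error are
$$R_{i,T}=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x^*_{-i,t})-J_{i,t}(x_t^*)\big),\qquad E_T=\sum_{t=1}^T\|x_t-x_t^*\|^2 .$$

The variations of Ref. [3], and a uniform version of the second, are
$$\phi_T=\sum_{t<T}\|x^*_{t+1}-x_t^*\|,\qquad \vartheta_T=\sum_{t<T}\|F_{t+1}(x_t)-F_t(x_t)\|\le\bar\vartheta_T=\sum_{t<T}\max_{\mathcal M}\|F_{t+1}-F_t\| .$$

**Definition 2:** Fix budgets $P\ge D$ and $V\ge\mu P$. A sequence of games is *admissible* if it satisfies Assumption 2, $\phi_T\le P$ and $\bar\vartheta_T\le V$. Define
$$\kappa=\frac L\mu,\qquad\omega=\frac V{\mu P},\qquad\Lambda=\min\{\kappa^2,\max\{\kappa,\omega^{2/3}\}\},\qquad\Phi=D\min\{DT,HP\Lambda\}.$$

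**Remark 1:** The upper bound below needs only $\vartheta_T\le V$, while the lower bound enforces $\bar\vartheta_T\le V$. The result therefore holds for either notion of variation.

## 2 Main results

The algorithm is built from *phases*. Suppose that all players know a point $z\in\mathcal M$ at the start of round $s$. In $\operatorname{Phase}(z)$, every player queries $z$ in every round. When player $i$ receives the reply labeled $s$, it floods that reply and its observed delay through the network.

By round $s'=s+\max_i\tau_{i,s}+\Delta-1$, all players know $F_s(z)$ and $s'$. The phase returns $F_s(z)$, and the next phase starts in round $s'$. Thus a phase lasts at most $H$ rounds. The players need to know $N$, $\Delta$ and $\mathcal M$, but not $\tau$.

**Algorithm 1** Distributed extragradient method with rejection

**Input:** a common $z_1\in\mathcal M$; a parameter $n\in[2\kappa,2\kappa^2]$; $\eta=1/(\mu n)$; $\gamma=\mu D\sqrt n$.

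Set $g_1=\operatorname{Phase}(z_1)$. Then repeat the following *cycle* for $k=1,2,\dots$:

1. Set $y_k=\mathcal P_{\mathcal M}[z_k-\eta g_k]$ and $h_k=\operatorname{Phase}(y_k)$.
2. If $\|h_k-g_k\|\le L\|y_k-z_k\|+\gamma$, *accept* and set $z_{k+1}=\mathcal P_{\mathcal M}[z_k-\eta h_k]$. Otherwise *reject* and set $z_{k+1}=z_k$.
3. Set $g_{k+1}=\operatorname{Phase}(z_{k+1})$.

The test resembles Khobotov's line search [12], but here it detects changes of the game and leaves the step size fixed. The next lemma adapts the standard extragradient inequality.

**Lemma 1:** Under Assumption 2, let cycle $k$ be accepted, and let $z_k^*$ be the NE of the game that produced $h_k$. Suppose that $\|h_k-g_k\|\le L\|y_k-z_k\|+v$ with $v\ge0$, and put
$$A=\|z_k-z_k^*\|^2-\|z_{k+1}-z_k^*\|^2+4\eta^2\gamma v .$$
Then $A\ge0$, and both points $x\in\{y_k,z_{k+1}\}$ satisfy
$$\|x-y_k\|^2\le A,\qquad\|x-z_k^*\|^2\le nA,\qquad\langle h_k,x-z_k^*\rangle\le\mu nA/2.\tag{1}$$

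**Proof:** Drop the index $k$ and write $z^+=z_{k+1}$. The two projections give
$$2\eta\langle h,z^+-z^*\rangle\le\|z-z^*\|^2-\|z^+-z^*\|^2-\|z-z^+\|^2,\tag{2}$$
$$2\eta\langle g,y-z^+\rangle\le\|z-z^+\|^2-\|y-z\|^2-\|y-z^+\|^2 .$$
Adding these to $2\eta\langle h-g,y-z^+\rangle\le\eta^2\|h-g\|^2+\|y-z^+\|^2$ yields
$$2\eta\langle h,y-z^*\rangle\le\|z-z^*\|^2-\|z^+-z^*\|^2-\|y-z\|^2+\eta^2\|h-g\|^2 .$$
Acceptance gives $\|h-g\|\le L\|y-z\|+\min\{\gamma,v\}$. Since $\eta L\le1/2$, this implies $2\eta^2\|h-g\|^2\le\|y-z\|^2+4\eta^2\gamma v$. Also $\|z^+-y\|\le\eta\|h-g\|$, and $\langle h,y-z^*\rangle\ge\mu\|y-z^*\|^2$. Therefore
$$\tfrac2n\|y-z^*\|^2+\|z^+-y\|^2\le2\eta\langle h,y-z^*\rangle+\|z^+-y\|^2\le A .$$
The Cauchy-Schwarz inequality then gives $\|z^+-z^*\|^2\le(n/2+1)A\le nA$. Together with Eq. (2), these inequalities prove Eq. (1). □

**Theorem 1:** Under Assumptions 1 and 2, Algorithm 1 satisfies
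$$E_T\le10HD\Psi,\qquad\sum_iR_{i,T}\le22LHD\Psi,\qquad\text{where }\Psi=n(D+\phi_T)+\frac{\vartheta_T}{\mu\sqrt n}.\tag{3}$$
Suppose further that $\phi_T\le P$ and $\vartheta_T\le V$. If $\omega\le\kappa^3$, take $n=2\Lambda$. Otherwise, replace Algorithm 1 by the iteration $z\leftarrow\mathcal P_{\mathcal M}[z-\mu L^{-2}\operatorname{Phase}(z)]$. In both cases,
$$E_T\le50\,\Phi,\qquad\sum_iR_{i,T}\le110\,L\Phi.\tag{4}$$

**Proof:** Let $d_t=\|x_t-x_t^*\|$, and let $r_t$ be the sum of the players' regrets in round $t$. Smoothness gives $r_t\le\langle F_t(x_t^*),x_t-x_t^*\rangle+Ld_t^2/2$. Hence, by the gradient bound and by monotonicity,
$$r_t\le\tfrac32LDd_t,\qquad r_t\le\langle F_t(x_t),x_t-x_t^*\rangle+\tfrac L2d_t^2.\tag{5}$$

Repeat the last game after round $T$ to complete the last cycle. This adds no variation. Number the phases from $0$, so that cycle $k$ consists of phases $2k-1$ and $2k$. Let $v_l$ and $p_l$ be the contributions of the rounds of phase $l$ to $\vartheta_T$ and $\phi_T$. Since $z_k$ is played throughout phase $2k-2$,
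$$\|h_k-g_k\|\le L\|y_k-z_k\|+v_{2k-2}.$$
Thus at most $\vartheta_T/\gamma$ cycles are rejected.

Define $A_k$ as in Lemma 1 with $v=v_{2k-2}$. It is nonnegative for rejected cycles too. Telescoping gives
$$n\sum_kA_k\le n\big(D^2+2D\phi_T+4\eta^2\gamma\vartheta_T\big)\le4D\Psi .$$

Put $\bar p_k=p_{2k-1}+p_{2k}$ and $\bar v_k=v_{2k-1}+v_{2k}$. Every round $t$ of cycle $k$ satisfies
$$\|x_t^*-z_k^*\|\le\bar p_k,\qquad\|F_t(x_t)-h_k\|\le L\|x_t-y_k\|+\bar v_k .$$
If the cycle is accepted, Lemma 1 gives $d_t^2\le nA_k+2D\bar p_k$ and
$$\begin{aligned}r_t&\le\langle h_k,x_t-z_k^*\rangle+\langle h_k,z_k^*-x_t^*\rangle+\langle F_t(x_t)-h_k,x_t-x_t^*\rangle+\tfrac L2d_t^2\\&\le\tfrac{\mu n}2A_k+LD\bar p_k+L\sqrt{A_k}\,d_t+D\bar v_k+\tfrac L2d_t^2\\&\le2LnA_k+3LD\bar p_k+D\bar v_k .\end{aligned}$$
A cycle has at most $2H$ rounds. Using $d_t\le D$ in phase $0$ and in the rejected cycles,
$$E_T\le HD^2(1+2\vartheta_T/\gamma)+2H(4D\Psi+2D\phi_T),$$
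$$\sum_iR_{i,T}\le\tfrac32LHD^2(1+2\vartheta_T/\gamma)+2H(8LD\Psi+3LD\phi_T+D\vartheta_T).$$
Since $n\ge2$ and $\mu\sqrt n\le\sqrt2L$, Eq. (3) follows.

If $\omega\le\kappa^3$, then $\omega\le\Lambda^{3/2}$, and $n=2\Lambda$ gives $\Psi\le5\Lambda P$.

If $\omega>\kappa^3$, the usual contraction argument applies [4-5]. The gradient step contracts by $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$. The errors at the starts of the phases therefore sum to at most $2\kappa^2(D+\phi_T)$. Hence $\sum_td_t\le H(2\kappa^2(D+\phi_T)+\phi_T)\le5H\Lambda P$.

Eq. (4) now follows in both cases from Eq. (5) and $d_t\le D$, which also give $E_T\le D^2T$ and $\sum_iR_{i,T}\le\frac32LD^2T$. □

The lower bound rests on couplings that conceal the equilibrium. Let $K\ge1$, $m\ge2$ and $\beta>0$. Divide the indices $1,\dots,Km$ into $K$ consecutive *epochs* of length $m$. For each index $j$, let $\xi^j\in\mathbb R^{Km}$ equal
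$$\beta\,(1,m^{-1/2},\dots,m^{-1/2},1)$$
on the epoch containing $j$, and zero elsewhere. Then $\|\xi^j\|^2\le3\beta^2$.

**Lemma 2:** There are two families of square matrices $C_1,\dots,C_{Km}$ satisfying
$$C_j^{\top}\xi^j=\xi^j,\qquad C_j\xi^j\in\mathcal S_j,\qquad C_j\mathcal S_{j-1}\subset\mathcal S_j,\qquad C_j^{\top}\mathcal S_{j-1}\subset\mathcal S_{j-1}.\tag{6}$$

1) In the *moving family*, $\|C_j\|\le\sqrt{3m}$.

2) In the *fixed family*, $C_j=C$ for all $j$, with $\|C\|\le4m$ and $\|C\xi^j\|\le3\beta$.

**Proof:** For the moving family, take $C_j=e_j(\xi^j)^{\top}/\xi^j_j$. Eq. (6) is immediate, and $\xi_j^j\ge\beta/\sqrt m$ gives the norm bound.

For the fixed family, take $C$ block diagonal, with one lower bidiagonal block for each epoch. In the coordinates $k=1,\dots,m$ of an epoch, write $\xi$ for the vector above, put $\sigma_k=\|\xi_{\ge k}\|^2$ and $\sigma_{m+1}=0$, and set
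$$C_{kk}=\frac{\sigma_k}{\xi_k^2},\qquad C_{k+1,k}=-\frac{\sigma_{k+1}}{\xi_k\xi_{k+1}} .$$
Then $(C^\top\xi)_k=(\sigma_k-\sigma_{k+1})/\xi_k=\xi_k$. Moreover, $(C\xi)_k=0$ for $k\ge2$, and $(C\xi)_1=\sigma_1/\beta\le3\beta$. The bidiagonal form gives the last two properties in Eq. (6). Since $\sigma_k\le2\beta^2$ for $k\ge2$, every entry has absolute value at most $2m$. Hence $\|C\|\le4m$. □

**Theorem 2:** Let $\mathcal G$ satisfy Assumption 1, and label the players so that the distance from player 1 to player 2 is $\Delta$. Let all delays equal $\tau$. For all $T\ge1$, $P\ge D$ and $V\ge\mu P$, the following hold on feasible sets of sufficiently large dimension, chosen independently of the algorithm.

1) If $\kappa\ge100$, then for every deterministic algorithm there is an admissible sequence of quadratic games on which
$$\min\{LE_T,R_{1,T}\}\ge10^{-6}L\Phi .$$

2) There are absolute constants $c,\kappa_0>0$ with the following property. If $\kappa\ge\kappa_0$, then for every randomized algorithm there is an admissible sequence, fixed in advance, on which $\min\{LE_T,R_{1,T}\}\ge cL\Phi$ with probability at least $1/2$.

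**Proof:** *Step 1: Reference games.* Set
$$K=\lceil P/D\rceil,\qquad m=\lfloor\Lambda/48\rfloor,\qquad\beta=D/16 .$$
Since $\Lambda\ge100$, one has $m\ge\max\{2,\Lambda/72\}$. Use the fixed family if $\Lambda=\kappa$, and the moving family otherwise. In both cases $\|C_j\|\le\kappa/4$.

Let $q=Kmq_0$, where $q_0$ is chosen in Step 3. Take $\mathcal M_1=\mathcal M_2$ to be the ball of radius $D/8$ about the origin of $\mathbb R^q$. Every other player has feasible set $\{0\}$ and zero cost. Thus $\operatorname{diam}\mathcal M\le D/2$.

Split the coordinates of $\mathbb R^q$ into $Km$ groups of size $q_0$. Draw $u_j$ and $w_j$ uniformly from the standard basis vectors of group $j$, all independently. Let $U$ and $W$ be the matrices with these columns, and write $a=U^\top x_1$ and $b=W^\top x_2$.

*Block* $j$ consists of rounds $(j-1)H+1,\dots,jH$. Its reference costs are
$$\bar J_1=\tfrac\mu2\|x_1\|^2+Q+Z_j-2\mu a^\top C_j\xi^j,\qquad\bar J_2=\tfrac\mu2\|x_2\|^2+Q-Z_j,$$
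where $Q=\frac L{16}\|a-b\|^2$, $Z_j=a^\top B_jb$ and $B_j=\mu(2C_j-I)$. After block $Km$, the last game is repeated. The two gradients are $\mu x_1+UG_j^1(a,b)$ and $\mu x_2+WG_j^2(a,b)$, with
$$G_j^1=\tfrac L8(a-b)-\mu b+2\mu C_j(b-\xi^j),\qquad G_j^2=\tfrac L8(b-a)+\mu a-2\mu C_j^\top a.\tag{7}$$

The term $Q$ is convex, and $Z_j$ contributes a skew-symmetric map. The reference pseudo-gradient is therefore $\mu$-strongly monotone. Its Lipschitz constant is at most $2\mu+L/4+2\mu\|C_j\|\le L$. By Eq. (6), it vanishes at the feasible point $\bar x=(U\xi^j,W\xi^j)$, which is the NE.

This NE changes only between epochs, at most $P/D$ times. Its path variation is therefore at most $P/2$.

For the fixed family, the pseudo-gradient also changes only between epochs, each time by at most $12\mu\beta$. The total is at most $3\mu P/4\le3V/4$.

For the moving family, the part of Eq. (7) that depends on $j$ has norm at most $2\mu\sqrt{3m}\cdot\sqrt5D/8\le\mu D\sqrt m$. Here $\Lambda\le\omega^{2/3}$, so the total variation is at most
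$$2\mu DKm^{3/2}\le4\mu P(\Lambda/48)^{3/2}\le3V/4.\tag{8}$$

*Step 2: Small perturbations.* Consider any games whose pseudo-gradients are $\mu$-strongly monotone, $L$-Lipschitz, and uniformly within $\delta$ of the reference ones. Strong monotonicity gives $\|x_t^*-\bar x\|\le\delta/\mu$. Hence
$$\phi_T\le P/2+2T\delta/\mu,\qquad\bar\vartheta_T\le3V/4+2T\delta,\qquad\|F_t\|\le LD/2+\delta .$$
Monotonicity also implies convexity in each player's own decision. For small $\delta$, all such sequences are admissible.

Let $T'=\min\{T,KmH\}$, so that $T'\ge\Phi/(72D^2)$. For a query in block $j$, define its *hidden part* to be $(a_{>j},b_{\ge j})$ if player 1 makes it, and $(a_{\ge j},b_{\ge j})$ if player 2 makes it. Call a run *$\varepsilon$-blind* if all hidden parts up to round $T'$ have norm at most $\varepsilon$.

At least $T'/2$ of these rounds lie in a block that is not the last of its epoch. Fix such a round of an $\varepsilon$-blind run, with $\varepsilon<\beta$, and let $\ell>j$ be the last index of the epoch. Player 1's decision has $|a_\ell|\le\varepsilon$, whereas $\xi^j_\ell=\beta$. Therefore
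$$\|x_t-x_t^*\|\ge\beta-\varepsilon-\delta/\mu .$$
The function $\bar J_1(\cdot,\bar x_2)$ has Hessian $\mu I+\frac L8UU^\top$ and is stationary at $\bar x_1$. Its gradient differs from that of $J_{1,t}(\cdot,x_{2,t}^*)$ by at most $(1+\kappa)\delta$. Since $x_{1,t}^*$ is a best response, player 1's regret in this round is at least
$$J_{1,t}(x_{1,t},x_{2,t}^*)-J_{1,t}(\bar x_1,x_{2,t}^*)\ge\tfrac L{16}(\beta-\varepsilon)^2-(1+\kappa)\delta D .$$
Fix $\delta$ small enough that the sequences are admissible and that, for all small $\varepsilon$, such a round has squared error at least $D^2/300$ and regret at least $LD^2/5000$. The other rounds contribute nonnegative amounts. Every $\varepsilon$-blind run then satisfies
$$\min\{LE_T,R_{1,T}\}\ge\frac{T'}2\cdot\frac{LD^2}{5000}\ge10^{-6}L\Phi.\tag{9}$$

*Step 3: An ideal run is blind.* Run the algorithm up to round $T'$ with the following *ideal replies* to players 1 and 2 in block $j$, each evaluated at that player's query:
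$$\mu x_1+UG_j^1(a_{\le j},b_{<j}),\qquad\mu x_2+WG_j^2(a_{<j},b_{<j}).\tag{10}$$
By Eq. (6), the values of $G_j^1$ and $G_j^2$ in Eq. (10) lie in $\mathcal S_j$ and $\mathcal S_{j-1}$, respectively. Thus the second reply involves only the query and the columns $u_k,w_k$ with $k<j$. The first involves $u_j$ in addition.

By induction over rounds, player 1's queries in block $j$ are functions of the random seed, $u_1,\dots,u_j$ and $w_1,\dots,w_{j-1}$. The column $u_j$ first appears in replies to player 1's queries of block $j$. Those replies need $H$ rounds to influence player 2, so player 2's queries in block $j$ depend only on the seed and the columns with index below $j$.

Each query is therefore independent of the columns that define its hidden part. The expected squared norm of that part is at most $D^2/q_0$. Take $q_0\ge8TD^2/\varepsilon^2$. By Markov's inequality and a union bound, the ideal run is $\varepsilon$-blind with probability at least $3/4$.

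*Step 4: Deterministic algorithms.* Take $\varepsilon\le\delta/(2L)$ small enough for Eq. (9), and fix $U,W$ for which the ideal run is $\varepsilon$-blind. For $i=1,2$ and $t\le T'$, let $f_{i,t}$ be the ideal reply minus the reference gradient at the same query. Eq. (7) gives $\|f_{i,t}\|\le L\varepsilon$.

Add $\langle f_{i,t},x_i\rangle$ to the reference cost of player $i$ in round $t$. This defines a fixed sequence of quadratic games covered by Step 2. By induction, the actual run on this sequence is the ideal run. Eq. (9) proves part 1).

*Step 5: Randomized algorithms.* Build the reference games with $L_0=L/c_1$ in place of $L$, where the absolute constant $c_1$ is fixed below, and put $\kappa_0=100c_1$. This reduces $\Phi$ by a factor of at most $c_1^2$. The costs are first flattened near small hidden parts, and the remaining dependence on those parts is then masked by noise.

By Eq. (6), the pair $(Q,Z_j)$ is the sum of three pairs:
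$$\Big(\tfrac{L_0}{16}\|a_{<j}-b_{<j}\|^2,\ a_{\le j}^\top B_jb_{<j}\Big),\quad\Big(\tfrac{L_0}{16}(a_j-b_j)^2,\ a_je_j^\top B_jb_{\ge j}\Big),\quad\Big(\tfrac{L_0}{16}\|a_{>j}-b_{>j}\|^2,\ a_{>j}^\top B_jb_{\ge j}\Big).$$
Each pair $(Q',Z')$ contributes the costs $Q'\pm Z'$, whose pseudo-gradient is monotone and $L_0$-Lipschitz. Regard the second pair as a function of $\zeta=(a_j,b_{\ge j})$, and the third as a function of $\zeta=(a_{>j},b_{\ge j})$.

Fix a smooth $\chi$ that equals $0$ on $[0,2]$ and $1$ on $[3,\infty)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{3,\max\{s-1,0\}\}$. With $s=\|\zeta\|/\varepsilon$, replace each of these two pairs by
$$\big(\chi(s)Q'+2c_2L_0\varepsilon^2\psi(s),\ \chi(s)Z'\big).$$
Here $c_2$ is an absolute constant such that the pseudo-gradient of $(\chi Q',\chi Z')$ has Jacobian norm at most $c_2L_0$. It exists by the product rule, because $Q'$ and $Z'$ are quadratic forms.

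The added radial term is convex, and its gradient is $2c_2L_0$-Lipschitz with norm at most $6c_2L_0\varepsilon$. On the shell $2\le s\le3$, its Hessian in $\zeta$ is at least $c_2L_0I$. Off the shell, $(\chi Q',\chi Z')$ is locally zero or the original pair. The new Jacobian thus has a positive semidefinite symmetric part almost everywhere, so monotonicity is preserved.

With $c_1=2+6c_2$, the whole pseudo-gradient is $L$-Lipschitz. It differs from the reference by $\mathcal O(L\varepsilon)$. Denote the modified maps in Eq. (7) by $\tilde G_j^1$ and $\tilde G_j^2$.

A modified pair has zero gradient when $\|\zeta\|\le\varepsilon$. The variable $a_{>j}$ occurs only in the third pair, and $b_{\ge j}$ only in the last two. Consequently, at a query of the corresponding player whose hidden part has norm at most $\varepsilon$,
$$\tilde G_j^1(a,b)\in\mathcal S_j,\qquad\tilde G_j^2(a,b)\in\mathcal S_{j-1}.\tag{11}$$

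Finally, in each round $t\le T'$, add $\nu_{1,t}^\top a$ and $\nu_{2,t}^\top b$ to the two costs. These vectors are independent and uniform on the centered coordinate cubes of half-width $\rho=\delta/(4\sqrt{Km})$ in $\mathcal S_j$ and $\mathcal S_{j-1}$, respectively. For small $\varepsilon$, Step 2 applies to every realization.

Define ideal replies by Eq. (10), with $\tilde G_j^i+\nu_{i,t}$ in place of $G_j^i$. By Eq. (11), Step 3 applies unchanged, with the noise included in the seed.

At a query with hidden part of norm at most $\varepsilon$, the actual and ideal replies are uniform on two translates of one cube. By Eq. (11), the translation lies in the subspace spanned by the cube, and its length is at most $L\varepsilon$. The total variation distance between the two replies is therefore at most $\sqrt{Km}\,L\varepsilon/(2\rho)$.

Choose $\varepsilon$ so that this is at most $1/(8T)$, and then choose $q_0$ as in Step 3. Couple the two runs reply by reply, with the same $U$, $W$ and algorithm seed. With probability at least $3/4-1/4$, they coincide and are $\varepsilon$-blind. The random games are independent of the algorithm's seed, so this probability bound holds for some fixed realization of the games. Eq. (9) proves part 2), with $c=10^{-6}c_1^{-3}$. □

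**Remark 2:** The fixed family is a chain of the classical kind [9]. Splitting a chain between distant nodes follows Ref. [13], and hiding it behind flat regions follows Refs. [11, 14]. The new ingredient is the moving family. The fixed coupling uses strength of order $\mu m$ to conceal the NE for $m$ blocks. A rank-one coupling that is redirected in every block uses only $\mu\sqrt m$. It can therefore last for order $\kappa^2$ blocks, and it spends variation of order $\mu Dm^{3/2}$ per epoch, as in Eq. (8). This is the source of the exponent $2/3$.

Theorems 1 and 2 together give the minimax rate.

**Corollary 1:** Let Assumption 1 hold, with $\kappa\ge\kappa_0$, $P\ge D$ and $V\ge\mu P$. Take the worst case over feasible sets of all dimensions. The minimax value of $\max_i\mathbb ER_{i,T}$, over randomized algorithms, admissible games and delays at most $\tau$, lies between $cL\Phi/2$ and $110L\Phi$. The minimax tracking error is of order $\Phi$. Below the trivial cap $LD^2T$, the regret has the following three regimes.

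| Pseudo-gradient variation | Order of the minimax regret |
|---|---|
| $\mu P\le V\le\kappa^{3/2}\mu P$ | $LDH\,\kappa P$ |
| $\kappa^{3/2}\mu P\le V\le\kappa^3\mu P$ | $LDH\,P^{1/3}(V/\mu)^{2/3}$ |
| $V\ge\kappa^3\mu P$ | $LDH\,\kappa^2P$ |

**Remark 3:** With the other constants fixed and both budgets of order $T^\theta$, $0\le\theta<1$, the optimal order is $T^\theta$, compared with $T^{(5+\theta)/6}$ in Ref. [3]. The algorithm there does not use round labels or flooding, so the upper bound here uses more information. The lower bound applies to both settings.

**Remark 4:** Pseudo-gradient variation has a cost even when $\tau=\Delta=1$. Taking $P=D$ in the proof shows that this cost arises with an arbitrarily small movement of the NE. The growth beyond $\kappa$ requires a non-potential game. If each $F_t$ is the gradient of an $L$-smooth, $\mu$-strongly convex function, a gradient step of size $1/L$ contracts by $1-1/\kappa$, which gives the first rate in the table for every $V$.

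## 3 Illustrative example

The effect of the rejection test can be computed exactly. Take two scalar players with $\mathcal M=[-1,1]^2$, $\tau=\Delta=1$, and
$$J_{1,t}=\tfrac\mu2x_1^2-s_tx_1x_2,\qquad J_{2,t}=\tfrac\mu2x_2^2+s_tx_1x_2,\qquad s_t\in\{0,L/2\}.$$
The NE is always $0$. Let $\kappa$ be large, $P=D=2\sqrt2$, $V=\kappa^{3/2}\mu D$ and $\|z_1\|=1/2$. Theorem 1 gives $E_T=\mathcal O(\kappa)$ on every admissible sequence.

Now remove the test, and allow any constant step $\eta=1/(\mu n)$ with $n\ge2\kappa$. Keep $s_t=0$ whenever $z_k$ is played. Call cycle $k$ a *shock* if $s_t=L/2$ when $y_k$ is played, and *quiet* otherwise. While the projections are inactive,
$$\frac{\|z_{k+1}\|^2}{\|z_k\|^2}=\Big(1-\frac1n+\frac1{n^2}\Big)^2+\mathbf 1_{\{\text{shock}\}}\frac{\kappa^2}{4n^2}\Big(1-\frac1n\Big)^2 .$$
If $n\ge\kappa^{5/4}$, quiet cycles alone give $E_T=\Omega(n)$ for large $T$.

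If $n<\kappa^{5/4}$, apply a shock whenever $\|z_k\|\le1/2$, until $\lfloor\sqrt\kappa\rfloor$ shocks have been used. Each shock adds at most $LD$ to $\bar\vartheta_T$, so the sequence is admissible. Until the last shock, $1-2/n\le4\|z_k\|^2\le17/16$, and the projections stay inactive.

A shock raises $\log\|z_k\|^2$ by $\Omega(\kappa^2/n^2)$, and a quiet cycle lowers it by $\mathcal O(1/n)$. Just before the last shock, $\|z_k\|\le\|z_1\|$. Hence $\Omega(\kappa^{5/2}/n)$ quiet cycles have occurred by then, each with error bounded away from zero.

For every constant $\eta\le1/(2L)$, the method without the test therefore has $E_T=\Omega(\kappa^{5/4})$ on some admissible sequence with $T$ large, whereas Algorithm 1 has $E_T=\mathcal O(\kappa)$.

## 4 Conclusions

For high-dimensional strongly monotone games with a sufficiently large condition number, the minimax dynamic regret under delayed gradient feedback has been determined up to absolute constants. The sum of the delay and the network diameter multiplies the regret, up to the trivial cap. Pseudo-gradient variation moves the condition-number factor from $\kappa$ to $\kappa^2$ according to a two-thirds law. The results do not settle the optimal dependence on $\kappa$ in fixed dimension. They also leave open whether the same rate is attainable without round labels or without knowing $V/P$.
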